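# How Many Self-Joins Does it Take to Make Relevance Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fact is *relevant* to a Boolean query if it occurs in an inclusion-minimal subset of the database that satisfies the query. Bienvenu, Figueira, and Lafourcade (KR 2026) proved that for conjunctive queries (CQs) of bounded self-join width, relevance is NP-complete, and LogCFL-complete when the hypertree width is also bounded. We obtain the same bounds from a weaker, local hypothesis: polynomial *self-join load*. It admits queries of linear self-join width, as well as all constant-free CQs of size $m$ and self-join width $O(\log m/\log\log m)$. Under the Exponential Time Hypothesis this growth rate is optimal, already for acyclic queries of unbounded arity. For ontology-mediated queries, we replace bounded interaction width by bounds on the degree and on the treewidth or pathwidth of the interactions. This extends the known NP, LogCFL and NL upper bounds, and carries them from DL-Lite$_\mathcal R$ to single-head linear existential rules of bounded arity. Finally, when the size of the query (with its ontology) is the parameter, no restriction on self-joins is needed: relevance and evaluation are equivalent under fixed-parameter Turing reductions for every class of CQs, with or without linear rules.

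## 1 Introduction

A basic way of explaining a query answer is to point to the facts that contribute to it. A *minimal support* is an inclusion-minimal set of facts that makes the query true, and a fact is *relevant* if some minimal support contains it. The relevant facts are the actual causes of Meliou et al. (2010) when all facts are endogenous. They are also the facts that receive a positive score under the usual Shapley-based responsibility measures (Bienvenu, Figueira, and Lafourcade 2025a). Ceylan et al. (2019) studied the same notion for ontology-mediated queries (OMQs).

In combined complexity, relevance for conjunctive queries (CQs) is $\Sigma_2^p$-complete (Vaicenavičius 2020). Bienvenu, Figueira, and Lafourcade (2026), henceforth BFL, showed that it is NP-hard even for chain queries. Their main theorem says that the gap with query evaluation disappears when the *self-join width* is bounded by a constant. Relevance is then NP-complete, and LogCFL-complete for bounded hypertree width. They proved corresponding NP, LogCFL and NL bounds for DL-Lite$_\mathcal R$ OMQs of bounded *interaction width*. As far as we know, these are the most general results of this kind.

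Both widths count self-joins over the whole query, so they allow only a constant-size part of it to be affected. BFL ask whether such a bound is necessary, what the parameterized complexity of relevance is, and whether their approach extends to linear existential rules and to counting. We address all four questions.

**Contributions** Our starting point is that a query splits into *blocks*, and that a single block suffices to witness relevance. This leads to the *self-join load* of a CQ. We prove that the main theorem of BFL holds whenever the load is polynomial in the size of the query (Theorem 4.3). Bounded self-join width implies polynomial load, while even constant load is compatible with linear self-join width. For constant-free queries of size $m$, the admissible self-join width rises from $O(1)$ to $O(\log m/\log\log m)$. Under the Exponential Time Hypothesis (ETH), this is the threshold for tractability on acyclic CQs of unbounded arity, and just above it relevance is neither in P nor NP-hard (Corollary 4.8).

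For OMQs, we allow every atom to interact, provided that each has boundedly many partners and the interactions are suitably tree-like. Theorem 5.3 contains the three OMQ upper bounds of BFL and applies to single-head linear rules of bounded arity. Neither the degree bound nor the treewidth bound can be removed from its NP and LogCFL statements, under standard assumptions (Proposition 5.10). The method also counts minimal supports (Proposition 5.9). Table 1 compares the hypotheses.

| Result for relevance | Hypothesis of BFL | Hypothesis here |
|---|---|---|
| CQs: NP-complete | bounded self-join width | polynomial load |
| CQs of bounded hypertree width: LogCFL-complete | bounded self-join width | polynomial load |
| OMQs: in NP | (†) | (‡), bounded block treewidth |
| OMQs: in LogCFL | (†), bounded treewidth | (‡), bounded interaction treewidth |
| OMQs: in NL | (†), acyclic, boundedly many leaves | (‡), bounded interaction pathwidth |

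*Table 1: (†) DL-Lite$_\mathcal R$ and bounded interaction width. (‡) Single-head linear rules, bounded arity and bounded interaction degree. In every row the new hypothesis is strictly weaker.*

Lastly, we show that self-joins do not separate the two problems in parameterized complexity. Relevance for any union of CQs or linear OMQ reduces, in fixed-parameter time, to evaluating *the same query* on other databases (Theorem 6.1). The known dichotomies for evaluation therefore transfer to relevance, for all recursively enumerable classes of constant-free CQs (Corollary 6.2).

We build on several known techniques. Describing minimal supports by patterns of equalities is the approach of BFL and of Bienvenu, Figueira, and Lafourcade (2025a). We search for such patterns by colour coding (Alon, Yuster, and Zwick 1995), as Papadimitriou and Yannakakis (1999) did for queries with inequalities. Other tools are credited where they are used.

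**Organization** Sections 2 and 3 give the definitions and two basic lemmas. Section 4 treats CQs, Section 5 treats OMQs, and Section 6 treats parameterized complexity. Section 7 discusses what remains open.

## 2 Preliminaries

**Complexity** The query and the ontology are always part of the input, whose length is denoted by $n$. We write $[k]$ for $\{1,\dots,k\}$. ETH implies that 3-SAT on $m$ variables has no $2^{o(m)}$-time algorithm. Undirected connectivity is in logspace (Reingold 2008).

The classes NL, LogCFL and NP are closed under logspace reductions that use an NL oracle and output a disjunction of instances. Indeed, since NL = coNL, a nondeterministic machine can recompute any output bit when it needs it. For LogCFL this uses the characterization by auxiliary pushdown automata (Sudborough 1978).

**Databases and Queries** A *term* is a variable or a constant, and $\alpha[i]$ is the $i$-th term of an atom $\alpha$. A *fact* is an atom without variables, and a *database* is a finite set of facts. A *CQ* is a nonempty finite set of atoms, read as an existentially closed conjunction. Its size $\|q\|$ is its number of symbol occurrences. A *UCQ* is a finite disjunction of CQs.

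Homomorphisms fix the constants of the query, and $D\models q$ iff there is a homomorphism $q\to D$. A CQ is a *core* if all its endomorphisms are automorphisms. Every CQ is equivalent to a core, which can be computed.

**Tree-like Queries** The treewidth, pathwidth and hypertree width of $q$ are those of the hypergraph with edges $\mathit{vars}(\alpha)$, $\alpha\in q$. *Acyclic* means hypertree width at most 1. Bounded treewidth implies bounded hypertree width. We use the following known results.

**Theorem 2.1.** *Fix $\ell\ge1$.*

1. *CQ evaluation is in NP. CQs of hypertree width at most $\ell$ can be recognized and evaluated in LogCFL (Gottlob, Leone, and Scarcello 2002).*
2. *In logspace one can test whether a graph has treewidth at most $\ell$ and, if so, compute a tree decomposition of that width (Elberfeld, Jakoby, and Tantau 2010). The same holds for path decompositions (Kintali and Munteanu 2012).*

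**Ontology-Mediated Queries** In this paper a *linear rule* has the form $\gamma\to\exists\bar z\,\delta$, where $\gamma$ and $\delta$ are single atoms without constants. A *linear ontology* $\mathcal T$ is a finite set of linear rules and *negative constraints*. A negative constraint forbids a constant-free CQ with at most two atoms. DL-Lite$_\mathcal R$ TBoxes are linear ontologies of arity at most 2.

A *linear OMQ* is a pair $Q=(\mathcal T,q)$, and its size and arity take both components into account. We write $S\models Q$ if $S$ and the rules of $\mathcal T$ entail $q$. For a fact $e$, we abbreviate $\{e\}\models(\mathcal T,p)$ to $e\models_{\mathcal T}p$. A database is *consistent* if, with the rules, it entails no forbidden CQ. As in BFL, input databases must be consistent. The negative constraints then have no effect on what their subsets entail.

**Rewriting** A *rewriting step* on a CQ $p$ chooses a rule $\gamma\to\exists\bar z\,\delta$ with fresh variables, a nonempty $p'\subseteq p$, and a most general unifier $u$ of $p'\cup\{\delta\}$. No variable of $\bar z$ may be unified with a constant, with another variable of $\delta$, or with a variable of $p\setminus p'$. The result is $u((p\setminus p')\cup\{\gamma\})$. It is known that $S\models(\mathcal T,p)$ iff $S$ satisfies some CQ obtained from $p$ by finitely many steps (König et al. 2015). This has two standard consequences.

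**Lemma 2.2.** *Every linear OMQ can be effectively rewritten into an equivalent UCQ. If the arity and the number of atoms of $p$ are bounded, then deciding $S\models(\mathcal T,p)$ is in NL.*

*Proof.* A step never increases the number of atoms and introduces no constants, so only finitely many CQs arise up to renaming. In the bounded case each of them takes $O(\log n)$ bits. We can then guess the steps one at a time, followed by a homomorphism to $S$. ∎

In particular, consistency is in NL for bounded arity.

## 3 Query Relevance Problem

Let $Q$ be a CQ, a UCQ or a linear OMQ.

**Definition 3.1.** A *support* of $Q$ in $D$ is a set $S\subseteq D$ with $S\models Q$. A fact is *relevant* if it lies in an inclusion-minimal support. The *relevance problem* for a class of queries asks, given $Q$ in the class, $D$ and $f\in D$, whether $f$ is relevant.

We never test a support for minimality. We use the familiar description of relevant facts as causes instead.

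**Lemma 3.2.** *Let $\mathcal S$ be a family of supports that includes all minimal ones. Then $f$ is relevant iff $S\setminus\{f\}\not\models Q$ for some $S\in\mathcal S$.*

*Proof.* A minimal support containing $f$ has this property. Conversely, if $S$ has it, then by monotonicity every minimal support inside $S$ contains $f$. ∎

For a CQ $q$ we take $\mathcal S=\{h(q)\mid h:q\to D\}$.

Our second tool is the hashing scheme of Fredman, Komlós, and Szemerédi (1984). Let $C$ be a finite set of constants, let $k\ge1$, and let $\Gamma$ be a set of $k^2$ new constants. A *$(C,k)$-colouring* of $D$ is a map $\chi:\mathit{const}(D)\cup C\to C\cup\Gamma$ that is the identity on $C$ and sends everything else into $\Gamma$.

**Lemma 3.3.** *There is a family of $(C,k)$-colourings, of size polynomial in $k$ and $\log n$, such that for every set $X$ of at most $k$ constants of $D$, some member is injective on $X\cup C$. Its members can be enumerated and evaluated in space $O(\log k+\log n)$.*

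*Proof.* Number the constants of $D$ outside $C$ by elements of $[n]$, and identify $\Gamma$ with $\{0,\dots,k^2-1\}$. Take the maps $x\mapsto(ax\bmod p)\bmod k^2$, where $p$ is among the first $k^2\lceil\log_2 n\rceil$ primes and $1\le a<p$. These primes are polynomially bounded in $k$ and $\log n$.

The product of the positive differences within $X\setminus C$ is less than $n^{k^2}$, so one of the primes $p$ does not divide it. For this $p$, distinct $x,y\in X\setminus C$ collide only if $(ax\bmod p)-(ay\bmod p)$ is a nonzero multiple of $k^2$. There are at most $2(p-1)/k^2$ such values, and each determines $a$. As there are fewer than $k^2/2$ pairs, some $a$ causes no collision. ∎

## 4 Relevance for Conjunctive Queries

### 4.1 CQs with Polynomial Self-Join Load

Atoms $\alpha,\beta$ are *mergeable* if $\sigma(\alpha)=\tau(\beta)$ for some assignments $\sigma,\tau$ of constants to variables. Call position $i$ of $\alpha\in q$ *contested* if $\beta[i]\ne\alpha[i]$ for some $\beta\in q$ mergeable with $\alpha$. The *self-join width* $\mathsf{sjw}(q)$ of BFL is the number of variables that occur in a contested position.

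**Definition 4.1 (Self-join load).** A variable is *movable* if all its occurrences are contested, and *rigid* otherwise. The *blocks* of $q$ are the connected components of the graph that joins two atoms when they share a movable variable. A block without movable variables is a single atom and is called *trivial*. For a nontrivial block $K$, let
$$T_K=\{\alpha[i],\beta[i]\;\mid\;\alpha\in K,\ \beta\in q\text{ mergeable with }\alpha,\ \alpha[i]\ne\beta[i]\},$$
and let $k_K$ be the number of variables in $T_K$. The *self-join load* is
$$\mu(q)=\max_K\,|T_K|^{k_K},$$
where $K$ ranges over the nontrivial blocks. If there are none, $\mu(q)=1$.

Every variable of $T_K$ occurs in a contested position. Hence, with $k=\mathsf{sjw}(q)$ and $0^0=1$,
$$\mu(q)\le\|q\|^{k},\qquad\text{and}\qquad\mu(q)\le k^k\ \text{ if $q$ is constant-free.}\tag{1}$$

**Example 4.2.** Consider the path-shaped core
$$q_m=\bigwedge_{i=1}^m R_i(x_{i-1},y_i)\wedge R_i(y_i,z_i)\wedge S_i(z_i,x_i).$$
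It has $3m+1$ variables and self-join width $3m$. The variables of the $S_i$-atoms are rigid. Each nontrivial block consists of the two $R_i$-atoms for some $i$, and has $T_K=\{x_{i-1},y_i,z_i\}$. So $\mu(q_m)=27$ for every $m$. △

By (1) and this example, the next result strictly extends Theorem 4.5 of BFL.

**Theorem 4.3.** *Fix integers $c\ge0$ and $\ell\ge1$.*

1. *Relevance is NP-complete for the CQs with $\mu(q)\le\|q\|^c$.*
2. *Relevance is LogCFL-complete for the CQs with $\mu(q)\le\|q\|^c$ and hypertree width at most $\ell$.*
3. *For all CQs of hypertree width at most $\ell$, relevance can be decided in time $\mu(q)^3\,n^{O(1)}$.*

The proof has three steps. We localize relevance to one block, describe that block by equalities within $T_K$, and replace these equalities by conditions on single terms.

Fix $q$, $D$ and $f$. Given $h:q\to D$, a *repair* of a block $K$ is a homomorphism $K\to h(q)\setminus\{f\}$ that agrees with $h$ on the rigid variables.

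**Lemma 4.4.** *The fact $f$ is relevant iff, for some $h:q\to D$, some block has no repair.*

*Proof.* By Lemma 3.2, it suffices to show that $h(q)\setminus\{f\}\models q$ iff every block has a repair. Distinct blocks share only rigid variables, so repairs of all the blocks combine into a homomorphism.

Conversely, let $g:q\to h(q)\setminus\{f\}$, and let $x=\alpha[i]$ be an uncontested occurrence of a variable. We have $g(\alpha)=h(\beta)$ for some $\beta\in q$. Then $\beta$ is mergeable with $\alpha$, so $\beta[i]=x$ and $g(x)=h(x)$. Thus $g$ restricts to a repair of each block. ∎

A trivial block $\{\alpha\}$ has no repair iff $h(\alpha)=f$. Now let $K$ be nontrivial, and note that its movable variables belong to $T_K$. A *move* is a map $\rho$ from the movable variables of $K$ to $T_K$, extended by the identity on all other terms.

For a map $\lambda$ defined on $T_K$, write $\gamma\equiv_\lambda\beta$ if the two atoms have the same relation name and, at each position, their terms are either equal or both in $T_K$ with the same image under $\lambda$. For $\alpha_0\in q$, call $\lambda$ an *obstruction for $(K,\alpha_0)$* if no move $\rho$ satisfies
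$$\text{for every }\alpha\in K:\quad \rho(\alpha)\equiv_\lambda\beta\ \text{ for some }\beta\in q,\quad\text{and}\quad\rho(\alpha)\not\equiv_\lambda\alpha_0.\tag{2}$$

**Lemma 4.5.** *Let $h:q\to D$ satisfy $h(\alpha_0)=f$. A nontrivial block $K$ has no repair iff the restriction of $h$ to $T_K$ is an obstruction for $(K,\alpha_0)$.*

*Proof.* We claim that for every move $\rho$ and all $\alpha\in K$ and $\beta\in q$,
$$h(\rho(\alpha))=h(\beta)\iff\rho(\alpha)\equiv_h\beta.$$
The implication from right to left is immediate. If the left side holds, then $\alpha$ and $\beta$ are mergeable. At a position with $\alpha[i]\notin T_K$ we have $\rho(\alpha[i])=\alpha[i]=\beta[i]$. At a position with $\alpha[i]\in T_K$, both $\rho(\alpha[i])$ and $\beta[i]$ lie in $T_K$, and $h$ agrees on them. This proves the claim.

It follows that $\rho$ satisfies (2) for $h$ iff $h\circ\rho$ is a repair. It remains to see that every repair $g$ has this form. For each movable variable $x$ of $K$, choose an occurrence $x=\alpha[i]$ and an atom $\beta$ with $g(\alpha)=h(\beta)$. Then $\beta[i]\in T_K$ and $g(x)=h(\beta[i])$, so we set $\rho(x)=\beta[i]$. ∎

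A *test* asks for a homomorphism $h:q\to D$ that meets certain conditions. We use two kinds.

- For each trivial block $\{\alpha_0\}$, there is a test with the single condition $h(\alpha_0)=f$.
- Let $K$ be a nontrivial block, let $\alpha_0\in q$, and let $C$ be the set of constants in $T_K$. Let $\chi$ be a $(C,k_K)$-colouring from Lemma 3.3. Let $\lambda:T_K\to C\cup\Gamma$ be an obstruction for $(K,\alpha_0)$ that is the identity on $C$. For each such choice there is a test with these conditions:
  - (a) $h(\alpha_0)=f$;
  - (b) $\chi(h(t))=\lambda(t)$ for all $t\in T_K$;
  - (c) $h(t)=f[i]$ whenever $t,\alpha_0[i]\in T_K$ and $\lambda(t)=\lambda(\alpha_0[i])$.

A test does not force terms of the same colour to have the same image, except for the colours of $\alpha_0$. The next lemma shows that this is enough.

**Lemma 4.6.** *The fact $f$ is relevant iff some test succeeds.*

*Proof.* Suppose that $f$ is relevant, and take $h$ and $K$ from Lemma 4.4. If $K$ is trivial, its test succeeds. Otherwise, $h(\alpha_0)=f$ for some $\alpha_0$, since $h$ itself is not a repair. Choose $\chi$ injective on $h(T_K)$, and let $\lambda=\chi\circ h$ on $T_K$. Then $\equiv_\lambda$ and $\equiv_h$ coincide, so $\lambda$ is an obstruction by Lemma 4.5. Moreover, $h$ satisfies (a)–(c).

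Conversely, a successful test of the first kind gives a block without repair. Let $h$ pass a test of the second kind. By (b), $\gamma\equiv_h\beta$ implies $\gamma\equiv_\lambda\beta$. By (a) and (c), $\gamma\equiv_\lambda\alpha_0$ implies $\gamma\equiv_h\alpha_0$. Hence any move satisfying (2) for $h$ would also satisfy it for $\lambda$, and there is no such move. Lemmas 4.5 and 4.4 show that $f$ is relevant. ∎

*Proof of Theorem 4.3.* Consider two atoms with the same relation name, and rename their variables apart. They are mergeable iff the edges $\{\alpha[i],\beta[i]\}$ connect no two distinct constants. So mergeability, the blocks and the sets $T_K$ are computable in logspace. The condition $\mu(q)\le\|q\|^c$ can then be checked in logspace, and the hypertree width in LogCFL.

Write $\mu=\mu(q)$. A nontrivial block with $k=k_K$ has at most $|T_K|^k\le\mu$ moves. The number of candidates for $\lambda$ is
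$$(|C|+k^2)^k\le|T_K|^{2k}\le\mu^2.$$
Thus there are $\mu^2n^{O(1)}$ tests, and we can list them in time $\mu^3n^{O(1)}$ and space $O(\log\mu+\log n)$.

Discard a test if $\alpha_0$ and $f$ have different relation names, or if one of its conditions fails on a constant. The remaining conditions each restrict the value of a single variable. Let $q'$ be obtained from $q$ by giving every atom its own relation name. Fill the relation of $\alpha$ with the tuples of those facts $\sigma(\alpha)\in D$ for which $\sigma$ respects the restrictions. The test succeeds iff $q'$ holds in this database.

Since $q'$ has the same hypergraph as $q$, all three upper bounds follow from Lemma 4.6 and Theorem 2.1. The lower bounds already hold for self-join width 0 (BFL, Theorem 4.5), where $\mu=1$. ∎

### 4.2 The Threshold for Self-Join Width

For constant-free CQs of bounded hypertree width and self-join width $k$, Theorem 4.3 gives time $2^{O(k\log k)}n^{O(1)}$. We now show that the exponent is optimal up to a constant factor. Arities are unbounded in this subsection.

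**Theorem 4.7.** *Under ETH, relevance for acyclic constant-free CQs of self-join width at most $k$ cannot be decided in time $2^{o(k\log k)}n^{O(1)}$.*

*Proof.* The problem $k\times k$ Clique asks, for a graph on $[k]\times[k]$, whether there are $a_1,\dots,a_k$ such that the vertices $(i,a_i)$ form a clique. Under ETH it has no $2^{o(k\log k)}$-time algorithm (Lokshtanov, Marx, and Saurabh 2018).

Let $W$ be the set of tuples $(i,a,j,b)$ such that $i\ne j$ and the vertices $(i,a),(j,b)$ are not adjacent. Let $q=q_1\wedge q_2$, where
$$q_1=Y(y_1,\dots,y_k)\wedge\bigwedge_{i\in[k]}S(y_i,x_i)\wedge\bigwedge_{(i,a,j,b)\in W}N(y_i,y_a,y_j,y_b),$$
$$q_2=N(u,u',v,v')\wedge S(u,u')\wedge S(v,v').$$
The two parts have disjoint variables, and in each part the first atom contains all shared variables. So $q$ is acyclic. It has $2k+4$ variables and size $O(k^4)$. The database consists of $Y(1,\dots,k)$, all $S(i,a)$ with $i,a\in[k]$, all $N(\bar w)$ with $\bar w\in W$, and the facts $S(0,0)$ and $f=N(0,0,0,0)$.

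The homomorphisms $h$ with $f\in h(q)$ send $y_i$ to $i$, send $x_i$ to an arbitrary $a_i\in[k]$, and send $u,u',v,v'$ to $0$. The set $h(q)\setminus\{f\}$ always satisfies $q_1$. It satisfies $q_2$ iff $(i,a_i,j,a_j)\in W$ for some $i,j$. By Lemma 3.2, $f$ is relevant iff the required clique exists. ∎

**Corollary 4.8.** *Let $s$ be a nondecreasing function such that $s(m)$ is computable in space $O(\log m)$. Let $\mathcal C_s$ be the class of acyclic constant-free CQs with $\mathsf{sjw}(q)\le s(\|q\|)$.*

1. *If $s(m)=O(\log m/\log\log m)$, relevance for $\mathcal C_s$ is in LogCFL.*
2. *If $s(m)=\omega(\log m/\log\log m)$, then under ETH it is not in P.*
3. *If $s(m)=\lceil\log_2 m\rceil$, then under ETH it is neither in P nor NP-hard.*

*Proof.* Item 1 follows from (1) and Theorem 4.3.

For item 2, take the instance built for Theorem 4.7, and let $m\ge\|q\|+2$ be least with $s(m)\ge2k+4$. Pad $q$ to size $m$ with one atom $P(z,\dots,z)$, where $P$ and $z$ are new, and add $P(0,\dots,0)$ to the database. The query is now in $\mathcal C_s$ and the answer is unchanged. For fixed $\varepsilon>0$, the number $m_\varepsilon=\lceil2^{\varepsilon k\log k}\rceil$ satisfies $\log m_\varepsilon/\log\log m_\varepsilon=\Theta(k)$, so $m\le m_\varepsilon$ for all large $k$. Hence $m=2^{o(k\log k)}$, and a polynomial-time algorithm for $\mathcal C_s$ would contradict the lower bound for $k\times k$ Clique.

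For item 3, item 2 excludes P. Theorem 4.3 gives time $n^{O(\log\log n)}$, so NP-hardness would put 3-SAT in quasi-polynomial time. ∎

## 5 Relevance for Ontology-Mediated Queries

Polynomial load permits many blocks but limits each of them. We now allow blocks of any size, provided that they interact with the query in a tree-like way. The ontology may be empty, so the results also give new classes of plain CQs of bounded arity.

### 5.1 OMQs with Tree-like Interactions

Let $Q=(\mathcal T,q)$ be a linear OMQ. In the next definition, $e$ ranges over the facts consistent with $\mathcal T$, and single atoms are read as Boolean CQs. The notion of interaction comes from Bienvenu, Figueira, and Lafourcade (2025b).

**Definition 5.1.** Distinct atoms $\alpha,\beta\in q$ *interact* if $e\models_{\mathcal T}\alpha$ and $e\models_{\mathcal T}\beta$ for some $e$. Let $N[\alpha]$ consist of $\alpha$ and the atoms that interact with it. The *interaction degree* is $\max_\alpha|N[\alpha]|-1$.

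A variable $x$ is *pinned* if it occurs in at least two atoms and one of them, say $\alpha$, has these two properties:

- $N[\alpha]=\{\alpha\}$;
- for every $e$, at most one constant $a$ satisfies $e\models_{\mathcal T}\alpha[x/a]$.

In this section, *blocks* are the connected components of the graph that joins two atoms when they share an unpinned variable.

**Definition 5.2.** Let $G_q$ be the incidence graph of $q$, which joins each atom to its variables. For a block $K$, obtain $G_K$ from $G_q$ by joining each $\alpha\in K$ to the atoms that interact with it.

- The *block treewidth* of $Q$ is the treewidth of $G_q$ after deleting the pinned variables.
- The *interaction treewidth* of $Q$ is the largest treewidth of a graph $G_K$.
- The *interaction pathwidth* of $Q$ is the largest pathwidth of a graph $G_K$.

**Theorem 5.3.** *Fix $r,d,w$. For linear OMQs of arity at most $r$ and interaction degree at most $d$, relevance is*

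1. *in NP if the block treewidth is at most $w$;*
2. *in LogCFL if the interaction treewidth is at most $w$;*
3. *in NL if the interaction pathwidth is at most $w$.*

We first compare this with BFL. Their *interaction width* counts the atoms that interact with another atom or with themselves. An atom interacts with itself if two of its homomorphisms into the canonical model of a single fact disagree on a variable that one of them maps to a constant.

**Proposition 5.4.** *Suppose that $Q$ has interaction width at most $k$, where $k\ge1$. Then its interaction degree and block treewidth are at most $k$. Its interaction treewidth and pathwidth exceed the treewidth and pathwidth of $q$, respectively, by at most $k+1$.*

*Proof.* Let $Z$ be the set of atoms counted by the interaction width. All interactions lie within $Z$, which bounds the degree. An atom outside $Z$ pins every variable that it shares with another atom, so it forms a block by itself. Each block therefore has at most $k$ atoms, which bounds the block treewidth. Finally, passing from $q$ to $G_q$ increases treewidth and pathwidth by at most one, and adding $Z$ to every bag covers all interaction edges. ∎

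Forests with boundedly many leaves have bounded pathwidth, so Theorem 5.3 implies all three upper bounds on relevance in Section 5.3 of BFL. The next example shows that each extension is strict.

**Example 5.5.** Let $q=\bigwedge_{i=1}^mR_i(x_{i-1},x_i)$ with $m\ge3$, and let $\mathcal T$ consist of $P_i\sqsubseteq R_i$ and $P_i\sqsubseteq R_{i+1}$ for $i<m$. Exactly the consecutive atoms interact, so the interaction width is $m$ and the whole query is one block. The block treewidth is 1. The interaction degree, treewidth and pathwidth are all 2. △

We now prove Theorem 5.3. Fix $r$, $d$ and an input $Q,D,f$. The first step eliminates the ontology one fact at a time, in the spirit of tree witnesses (Kikot, Kontchakov, and Zakharyaschev 2012).

**Lemma 5.6.** *There is a constant $b=b(r,d)$ with the following property. In logspace with an NL oracle, one can compute for each $e\in D$ a set $I_e$ of at most $b$ facts, over $\mathit{const}(e)$ and new elements (nulls) private to $e$, such that:*

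1. *If $g(\alpha)\in I_e$ for an atom $\alpha\in q$ and an assignment $g$, then $e\models_{\mathcal T}\alpha$. Moreover, $e\models_{\mathcal T}\alpha[x/g(x)]$ for each variable $x$ of $\alpha$ such that $g(x)$ is not a null.*
2. *For $S\subseteq D$ and $I_S=\bigcup_{e\in S}I_e$, we have $S\models Q$ iff $I_S\models q$.*

*Proof.* Let $q_e=\{\alpha\in q\mid e\models_{\mathcal T}\alpha\}$. Its atoms interact pairwise, so $|q_e|\le d+1$. It is empty unless the relation name of $e$ occurs in $Q$. Consider each nonempty $p\subseteq q_e$ and each partial map $\sigma:\mathit{vars}(p)\to\mathit{const}(e)$ with $e\models_{\mathcal T}\sigma(p)$. Put into $I_e$ a copy of $\sigma(p)$ in which the remaining variables are replaced by fresh nulls. There are boundedly many candidate pairs $(p,\sigma)$, and Lemma 2.2 decides each of them in NL.

Let $J_e$ be the chase of $\{e\}$, that is, a model of $e$ and the rules that maps homomorphically into every such model. Use disjoint nulls for different $e$. Rule bodies are single atoms, so $J_S=\bigcup_{e\in S}J_e$ satisfies the rules. It also maps into every model of $S$ and the rules. Hence $S\models Q$ iff $J_S\models q$.

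By construction, $I_e$ maps into $J_e$ by a homomorphism that fixes $\mathit{const}(e)$. This gives item 1 and the "if" direction of item 2.

For the other direction, let $g:q\to J_S$. Partition $q$ into sets $p_e$, $e\in S$, with $g(p_e)\subseteq J_e$. Let $\sigma_e$ be the restriction of $g$ to those variables of $p_e$ that it maps to constants. Then $I_e$ contains a copy of $\sigma_e(p_e)$. A variable mapped to a null of $J_e$ occurs only in $p_e$, so we may redirect it to its null in that copy. This gives a homomorphism $q\to I_S$. ∎

A *match* is a pair $(h,\eta)$, where $\eta$ maps the atoms of $q$ to facts of $D$ and $h$ is an assignment with $h(\alpha)\in I_{\eta(\alpha)}$ for all $\alpha$. By Lemma 5.6, the sets $\eta(q)$ are supports and include all minimal supports. The lemma also gives, for any match and any assignment $g$,
$$g(\alpha)\in I_{\eta(\beta)}\ \Longrightarrow\ \beta\in N[\alpha].\tag{3}$$
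Define
$$I^\eta_\alpha=\bigcup\{I_{\eta(\beta)}\mid\beta\in N[\alpha],\ \eta(\beta)\ne f\}.$$
A *repair* of a block $K$ is now an assignment $g$ that agrees with $h$ on the pinned variables and satisfies $g(\alpha)\in I^\eta_\alpha$ for all $\alpha\in K$.

**Lemma 5.7.** *The fact $f$ is relevant iff, for some match, some block has no repair.*

*Proof.* Let $S=\eta(q)\setminus\{f\}$. By Lemmas 3.2 and 5.6, it suffices to show that $I_S\models q$ iff every block has a repair. By (3), the conditions $g(\alpha)\in I_S$ and $g(\alpha)\in I^\eta_\alpha$ are equivalent. Repairs of all the blocks therefore combine into a homomorphism $q\to I_S$.

For the converse, we show that every $g:q\to I_{\eta(q)}$ agrees with $h$ on each pinned variable $x$. Let $\alpha$ be the atom that pins $x$, and let $\alpha'$ be another atom containing $x$. If $g(x)$ were a null of some $I_e$, then $g(\alpha)$ and $g(\alpha')$ would both lie in $I_e$, and the two atoms would interact. So $g(x)$ is a constant. By (3), $g(\alpha)\in I_{\eta(\alpha)}$, and thus $\eta(\alpha)\models_{\mathcal T}\alpha[x/g(x)]$. The same argument applies to $h$, so $g(x)=h(x)$ by Definition 5.1. ∎

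We must now find a match while excluding all repairs. This is done by the standard subset construction on tree decompositions, as used for quantified constraints by Chen (2004).

A *two-level system* has *outer* and *inner* unknowns with explicitly listed domains, and constraints given by tables. Outer constraints mention only outer unknowns, while inner constraints may mention both kinds. A *solution* is an assignment to the outer unknowns that satisfies the outer constraints and has no extension satisfying the inner constraints.

**Lemma 5.8.** *Suppose that the inner domains have bounded size, and that we are given a bounded-width tree decomposition on the unknowns in which the scope of each constraint lies in a bag. Then the existence of a solution is in LogCFL, and in NL if the decomposition is a path. Solutions can be counted in polynomial time.*

*Proof.* Root the tree, at an end if it is a path, and make it binary by duplicating bags. Assign each constraint to a node whose bag contains its scope.

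Fix an outer assignment $u$. For a node $t$, consider the assignments to the inner unknowns in the subtree at $t$ that, with $u$, satisfy all inner constraints assigned within that subtree. Let $\Theta_t$ be the set of their restrictions to the bag of $t$. By the connectedness condition, $\theta\in\Theta_t$ iff

- $\theta$ and $u$ satisfy the inner constraints assigned to $t$, and
- for each child $t'$, some member of $\Theta_{t'}$ agrees with $\theta$ on their common unknowns.

This recurrence reads $u$ only on the bag of $t$.

A *state* at $t$ consists of an outer assignment on the bag that satisfies the outer constraints assigned to $t$, and a set of inner assignments on the bag. There are polynomially many states, because the second component has boundedly many values. Call a labelling of the nodes by states *valid* if adjacent states agree on common outer unknowns, the sets obey the recurrence, and the set at the root is empty. Valid labellings are in bijection with solutions.

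The existence of a valid labelling is expressed by an acyclic CQ over a logspace-computable database. The CQ has one variable per node, and one atom per node relating its state to those of its children. This gives LogCFL. On a path we guess the states in order, which gives NL. Valid labellings can be counted bottom-up in polynomial time. ∎

*Proof of Theorem 5.3.* In Definition 5.1 it suffices to consider facts over the relation names of $Q$, the constants of $q$ and $r$ further constants. By Lemma 2.2, we can therefore compute the interactions, the pinned variables and the blocks in logspace with an NL oracle. With Theorem 2.1, this also lets us check the hypotheses on the input.

For item 1, guess a match and a block $K$. By (3), a repair exists iff $K$ holds in $I_{\eta(q)\setminus\{f\}}$ after each pinned variable $x$ is replaced by $h(x)$. This CQ has bounded arity and an incidence graph of treewidth at most $w$, so it has bounded treewidth. We can thus verify in polynomial time that it fails.

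For items 2 and 3, we build a two-level system for each block $K$. The outer unknowns are $h(x)$ for $x\in\mathit{vars}(q)$, ranging over the elements of $I_D$, and $\eta(\alpha)$ for $\alpha\in q$, ranging over $D$. The outer constraints are $h(\alpha)\in I_{\eta(\alpha)}$.

For each unpinned variable $x$ of $K$, fix an atom $\alpha_x\in K$ containing it, and introduce an inner unknown $j_x\in[rb(d+1)]$. Let $g(x)$ denote the $j_x$-th element occurring in $I^\eta_{\alpha_x}$, in some fixed order. For pinned $x$, let $g(x)=h(x)$. The inner constraint for $\alpha\in K$ says that $g$ is defined on the variables of $\alpha$ and that $g(\alpha)\in I^\eta_\alpha$. Every repair can be encoded in this way. So the solutions are exactly the matches for which $K$ has no repair.

Compute a tree or path decomposition of $G_K$ of width at most $w$, and enlarge every bag in three rounds:

1. add the variables of each atom in the bag;
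2. add $\alpha_x$ for each unpinned variable $x$ of $K$ in the bag;
3. add $N[\beta]$ for each $\beta\in K$ in the bag.

Each round adds a fixed, bounded set of neighbours of a vertex to all bags containing that vertex. The subtrees of adjacent vertices intersect, so the connectedness condition is preserved, and the width stays bounded. Now replace each vertex by its at most two unknowns. A bag that originally contained $\alpha$ contains the scopes of the constraints for $\alpha$. These scopes are bounded, so the tables are computable in logspace from the sets $I_e$ and $N[\alpha]$.

By Lemma 5.7, $f$ is relevant iff one of the systems has a solution. Lemma 5.8 completes the proof. ∎

The same construction answers the counting question of BFL. By the proof of Proposition 5.4, the next result covers all OMQs of bounded arity, interaction width and treewidth.

**Proposition 5.9.** *Fix $r,d,w$. Consider linear OMQs of arity at most $r$ and interaction degree at most $d$ such that $G_q$, with all interaction edges added, has treewidth at most $w$. Their minimal supports can be counted in polynomial time.*

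*Proof.* Give each fact $e$ with $q_e\ne\emptyset$ an *owner* in $q_e$. A *candidate* is a set $S$ of owned facts with at most $d+1$ facts per owner. Every minimal support $\eta(q)$ is a candidate, because $\alpha$ can own $\eta(\beta)$ only if $\beta\in N[\alpha]$.

Take as outer unknowns the sets $S_\alpha$ of facts of $S$ owned by $\alpha$, with no outer constraints. The inner unknowns select a subset $S'_\alpha\subseteq S_\alpha$ for each atom, and a value $g(x)$ for each variable. As before, $g(x)$ is given by an index into the elements of $\bigcup_{\beta\in N[\alpha_x]}I_{S_\beta}$, for a fixed atom $\alpha_x$ containing $x$. The inner constraints are $g(\alpha)\in\bigcup_{\beta\in N[\alpha]}I_{S'_\beta}$. By Lemma 5.6, some $g$ satisfies them iff $S'=\bigcup_\alpha S'_\alpha$ is a support. Build the decomposition as above, with $K=q$ and no variable treated as pinned. Lemma 5.8 gives the number $c_0$ of candidates that are not supports.

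Next, require also that $S'\ne S$. For this, assign each atom to a node of the binary decomposition whose bag contains it. Add one inner bit per node, constrained to be the disjunction of the bits of its children and of the conditions $S'_\alpha\ne S_\alpha$ for its atoms. Require the root bit to be true. Bags grow by at most three unknowns. Lemma 5.8 now gives the number $c_1$ of candidates that have no support as a proper subset. There are $c_1-c_0$ minimal supports. ∎

### 5.2 Remaining Sources of Hardness

Items 1 and 2 below show that the LogCFL bound needs both the interaction treewidth and the degree to be bounded, unless P = NP. Items 3 and 4 show the same for the block treewidth and the degree in the NP bound, unless NP = coNP. Item 4 also settles the entry of Table 2 of BFL that was only known to be NP-hard, since they prove the matching $\Sigma_2^p$ upper bound.

**Proposition 5.10.** *Relevance is*

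1. *NP-hard for acyclic CQs of arity at most 3 and interaction degree at most 4;*
2. *NP-hard for CQs of arity 2 and interaction treewidth 1;*
3. *$\Sigma_2^p$-hard for CQs of arity at most 4 and interaction degree at most 7;*
4. *$\Sigma_2^p$-hard for DL-Lite$_\mathcal R$ OMQs in which $G_q$ is a tree.*

*In items 1–3 the ontology is empty and the queries contain constants.*

*Proof.* We use Lemma 3.2 throughout. In items 1–3, $D$ contains all ground atoms of $q$ besides the facts listed, and $h$ ranges over the homomorphisms with $f\in h(q)$.

*Item 1.* We reduce from 3-colourability of a graph with edges $u_jv_j$, $j\in[m]$. Let $t_0$ be the constant $0$. The query has the atoms $F(t_m)$ and $F(1)$ and, for each $j$, the atoms
$$A_j(x_{u_j},1),\quad B_j(x_{v_j},1),\quad A_j(z_j,s_j),\quad B_j(z_j,s_j),\quad O_j(t_{j-1},s_j,t_j).$$
It also has the four ground atoms $O_j(a,a',a\vee a')$ with $a,a'\in\{0,1\}$. The database has $f=F(0)$, the facts $A_j(*,0)$ and $B_j(*,0)$, and the facts $A_j(c,1)$ and $B_j(c,1)$ for three colours $c$.

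Each $h$ sends all $s_j$ to $0$ and chooses an arbitrary colouring $v\mapsto h(x_v)$. To satisfy $q$ without $f$, some $s_j$ must be sent to $1$. Within $h(q)$ this is possible iff $h(x_{u_j})=h(x_{v_j})$. So $f$ is relevant iff a proper colouring exists.

*Item 2.* We reduce from satisfiability of a CNF with purely positive clauses $P_1,P_2,\dots$ and purely negative clauses $N_1,N_2,\dots$, which is NP-complete. The query has the atoms $A(x_i,i)$ for each $P_i$, the atoms $B(y_j,j)$ for each $N_j$, and $A(u,s)$ and $B(u,t)$. Even with all interaction edges added, $G_q$ is a tree. The database has $A(v,i)$ for each propositional variable $v$ of $P_i$, and $B(v,j)$ for each $v$ of $N_j$. It also has $B(*,0)$ and $f=A(*,0)$.

Each $h$ chooses one propositional variable from every clause. We have $h(q)\setminus\{f\}\not\models q$ iff no variable is chosen for both a positive and a negative clause. Such a choice exists iff the formula is satisfiable.

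*Item 3.* It is $\Sigma_2^p$-complete to decide, for a 3-CNF $\varphi(\bar x,\bar y)$, whether some assignment to $\bar x$ leaves $\varphi$ unsatisfiable. For clause $j$ with variables $v_1,v_2,v_3$, the query has $C_j(v_1,v_2,v_3,s)$ and the seven ground atoms $C_j(a_1,a_2,a_3,1)$ for the triples that satisfy the clause. It also has $A_i(x_i,s)$ and $A_i(x_i',1)$ for each $x_i$, and the atoms $F(s)$ and $F(1)$. The database has $f=F(0)$ and all facts $C_j(*,*,*,0)$, $A_i(*,0)$, $A_i(0,1)$ and $A_i(1,1)$.

Each $h$ sends $s$ to $0$ and chooses arbitrary bits $h(x_i')$. A homomorphism into $h(q)\setminus\{f\}$ must send $s$ to $1$ and $x_i$ to $h(x_i')$. It exists iff this assignment extends to a model of $\varphi$.

*Item 4.* We reduce from the same problem, with $\bar y=y_1,\dots,y_m$. The construction uses the tree of assignments from the NP-hardness proof for evaluation by Kikot, Kontchakov, and Zakharyaschev (2011). For $v,v'\in\{0,1\}$, all clauses $j$ and all applicable $i$, the TBox contains
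$$A\sqsubseteq\exists Y_1^v,\qquad\exists(Y_i^v)^-\sqsubseteq\exists Y_{i+1}^{v'},\qquad Y_i^v\sqsubseteq E,\qquad(Y_i^v)^-\sqsubseteq C_j,$$
$$L_j\sqsubseteq C_j,\qquad\exists L_j^-\sqsubseteq\exists L_j,\qquad F\sqsubseteq\exists L_j,\qquad X_i^v\sqsubseteq V_i.$$
It also contains $X_i^v\sqsubseteq\exists L_j$ if $x_i=v$ satisfies clause $j$, and $\exists(Y_i^v)^-\sqsubseteq\exists L_j$ if $y_i=v$ does. The query has all atoms $V_i(z_0)$ and a directed $E$-path $z_0,\dots,z_m$. For each $j$, it has a separate directed $C_j$-path of length $m+1$ starting at $z_m$. The database consists of $A(a)$, all $X_i^v(a)$, and $f=F(a)$.

The fact $A(a)$ generates a binary $E$-tree of depth $m$, whose leaves are the assignments to $\bar y$. A $C_j$-path from a leaf can climb at most $m$ steps. It can have length $m+1$ iff an infinite $L_j$-path starts on the branch from that leaf to $a$. Consequently, $S$ is a support iff

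- it contains $A(a)$,
- it contains $X_i^0(a)$ or $X_i^1(a)$ for every $i$, and
- it contains $f$, or some assignment to $\bar y$ satisfies all clauses that are not satisfied by the literals over $\bar x$ recorded in $S$.

A minimal support records exactly one value for each $x_i$ if it contains $f$. Hence $f$ is relevant iff some assignment to $\bar x$ leaves $\varphi$ unsatisfiable. ∎

## 6 Parameterized Complexity of Relevance

We finally drop all restrictions on self-joins, interactions and arity, and take the size $\|Q\|$ as the parameter. The proof combines Lemma 3.3 with the tagging of constants by query variables. Tagging is standard in lower bounds for evaluation (Grohe 2007; Chen 2014; see Carmeli, Lutz, and Przybyłko 2026 for a version with rules).

**Theorem 6.1.** *There are a computable function $F$ and an algorithm with the following behaviour. Its input is a UCQ or linear OMQ $Q$, a consistent database $D$ and a fact $f\in D$. In time $F(\|Q\|)\,n^{O(1)}$, it outputs at most $F(\|Q\|)(\log n)^{O(1)}$ consistent databases, each with at most $F(\|Q\|)\,|D|$ facts. The fact $f$ is relevant to $Q$ in $D$ iff one of these databases satisfies $Q$.*

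*Proof.* Using Lemma 2.2, compute an equivalent UCQ $U=q_1\vee\dots\vee q_m$. After removing redundancy, each $q_i$ is a core and there is no homomorphism $q_j\to q_i$ for $j\ne i$. If the relation name of $f$ does not occur in $U$, then $f$ is not relevant and we output nothing. Otherwise let $C=\mathit{const}(U)\cup\mathit{const}(f)$, and let $k\ge1$ bound the number of variables of each $q_i$. Both $|C|$ and $k$ are computably bounded in $\|Q\|$.

Consider the triples $(i,\lambda,\chi)$ in which $\chi$ is a $(C,k)$-colouring from Lemma 3.3 and $\lambda:\mathit{vars}(q_i)\to C\cup\Gamma$ satisfies
$$\lambda(q_i)\setminus\{f\}\not\models U.$$
Call such a triple *realized* if there is $h:q_i\to D$ with $\chi\circ h=\lambda$ on the variables. We claim that $f$ is relevant iff some triple is realized.

A minimal support containing $f$ has the form $h(q_i)$. Choose $\chi$ injective on its constants together with $C$, and put $\lambda=\chi\circ h$. Then $\chi$ is an isomorphism from $h(q_i)\setminus\{f\}$ to $\lambda(q_i)\setminus\{f\}$ that fixes $C$. So $(i,\lambda,\chi)$ is a realized triple.

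Conversely, let $h$ realize a triple. No constant outside $C$ is coloured by an element of $C$, so $f$ is the only fact that $\chi$ sends to $f$. Hence $\chi$ maps $h(q_i)\setminus\{f\}$ into $\lambda(q_i)\setminus\{f\}$ while fixing the constants of $U$. It follows that $h(q_i)\setminus\{f\}\not\models U$, and $f$ is relevant by Lemma 3.2. This proves the claim.

For each triple we output a database $D'$. Consider every $\alpha\in q_i$ and every assignment $\sigma$ to its variables such that $\sigma(\alpha)\in D$ and $\chi\circ\sigma$ agrees with $\lambda$. Put into $D'$ the fact obtained from $\alpha$ by replacing each variable $x$ with the new constant $\langle x,\sigma(x)\rangle$. Then $|D'|\le|q_i|\,|D|$. The two projections, extended by the identity on $\mathit{const}(q_i)$, give maps $\pi_1:D'\to q_i$ and $\pi_2:D'\to D$ that preserve atoms. Since the ontology has no constants, $\pi_2$ shows that $D'$ is consistent.

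It remains to show that $D'\models U$ iff the triple is realized. If $h$ realizes it, then $x\mapsto\langle x,h(x)\rangle$ maps $q_i$ into $D'$. Conversely, let $g:q_j\to D'$. Then $\pi_1\circ g$ maps $q_j$ to $q_i$, so $j=i$ and $\pi_1\circ g$ is an automorphism. After precomposing $g$ with its inverse, we may assume that $\pi_1\circ g$ is the identity. Each fact $g(\alpha)$ was then generated from $\alpha$ itself, so $\pi_2\circ g$ realizes the triple. ∎

In the following corollary, membership of the query in the class is a promise, as is usual for such classifications.

**Corollary 6.2.** *For every class of UCQs or linear OMQs, relevance and evaluation, parameterized by $\|Q\|$, are equivalent under fixed-parameter Turing reductions. In particular, let $\mathcal C$ be a recursively enumerable class of constant-free CQs.*

1. *Suppose that $\mathcal C$ has bounded arity. Relevance for $\mathcal C$ is fixed-parameter tractable if the cores of its queries have bounded treewidth. Otherwise it is W[1]-hard under fixed-parameter Turing reductions.*
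2. *Under ETH, and for any arity, relevance for $\mathcal C$ is fixed-parameter tractable iff the cores of its queries have bounded submodular width.*

*Proof.* Theorem 6.1 reduces relevance to evaluation. In the other direction, $D\models Q$ iff some fact of $D$ is relevant, as BFL observe. Neither reduction changes the query.

With "evaluation" in place of "relevance", item 1 is the dichotomy of Dalmau, Kolaitis, and Vardi (2002) and Grohe (2007). Item 2 is Theorem 1 together with Lemma 2 of Chen et al. (2020), which build on Marx (2013). ∎

## 7 Conclusion and Discussion

The total number of self-joins is a poor guide to the difficulty of relevance. It is enough to control the self-joins that affect a single block, either through their number or, for bounded arity, through their degree and treewidth. When the query size is the parameter, relevance is equivalent to evaluation however many self-joins there are.

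**Combined Complexity** Our polynomial-time conditions are sufficient, and we do not claim that they capture every tractable class. Under ETH, Corollary 4.8 rules out a dichotomy between P and NP-hardness even for classes of acyclic CQs. A classification may still be possible for classes with suitable closure properties.

**Bounded Arity** The query in Theorem 4.7 has one atom of arity $k$. We leave open whether time $2^{O(k)}n^{O(1)}$ is achievable for constant-free CQs of bounded treewidth and self-join width $k$.

**Large Ontologies** The ontology may have any size in Theorem 5.3, but it is part of the parameter in Theorem 6.1. We do not know whether the equivalence holds for every class of OMQs when the parameter is the size of the CQ alone.
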